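# The Minimax Regret of Sparse Reinforcement Learning Has Four Phases

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the minimax regret of high-dimensional sparse linear Markov decision processes (SMDPs) whose uniform policy has restricted eigenvalue at least $\sigma$. With sparsity $s$, $A$ actions, horizon $H$ and $N\ge\tilde\Omega(s^4H^2/\sigma^4)$ episodes, it is

$$
H\min\Big\{\Big(\frac{s^2N^2}{\kappa}\Big)^{1/3},\ \Big(\frac{s^3AN^3}{\kappa}\Big)^{1/5},\ \Big(\frac{s^5A^2N^4}{\kappa}\Big)^{1/7},\ s\sqrt{AUN}\Big\},
$$

where $U=\min\{H,1/\sigma\}$ and $\kappa=\sigma/U$. The last term is attained without knowing $s$ or $\sigma$. For bounded $A$, this improves the bound $\tilde O(\sigma^{-1}sH\sqrt N)$ stated by Kim, Iyengar and Zeevi. For large $A$, it shows that no algorithm satisfies their bound.

## 1 INTRODUCTION

Reinforcement learning (RL) in large state spaces relies on features, and often only a few of the available features matter. In an SMDP, the transition kernel is linear in an unknown set of $s$ out of $d$ features. The aim is regret that is logarithmic in $d$.

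Hao et al. (2021) obtained regret $\tilde O(H^{4/3}s^{2/3}N^{2/3})$ given an exploratory policy. Kim, Iyengar and Zeevi (2024, Theorem 5.5) stated the bound $\tilde O(\sigma^{-1}sH\sqrt N)$ for $N\ge\tilde\Omega(s^4H^2/\sigma^4)$ and any number of actions. This paper finds the optimal regret under the same hypotheses. It makes four contributions.

(a) We give an algorithm that attains the rate in the abstract (Theorem 5.5). Its first term saves at least a factor $H^{1/3}$ over Hao et al. (2021) when exploration is uniform. To our knowledge, the $N^{3/5}$ and $N^{4/7}$ phases are new.

(b) We prove a lower bound that matches in all of $s,A,H,N,\sigma$ (Theorem 3.1). It implies that the theorem of Kim et al. is false as stated (Corollary 3.2).

(c) Without knowledge of $s$ or $\sigma$, the algorithm has regret $\tilde O(sH\sqrt{AUN})$. For bounded $A$, the factor $\sigma^{-1}$ thus improves to $\min\{\sigma^{-1/2},\sqrt H\}$. With $U$ replaced by $H$, no eigenvalue condition is needed.

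(d) The analysis tests Bellman errors separately at each size and each variance level. It also bounds the total variance of all $H$ optimal value functions at once (Lemma 5.3).

The results are statistical: the algorithm searches a finite set and does not run in polynomial time. Attaining the first three terms uses $s$ and $\sigma$. The upper bounds hold for all $d$, while the lower bound needs $d\ge s^5A^2H^3$.

## 2 RELATED WORK

Hao et al. (2020) identified the $N^{2/3}$ rate of sparse linear bandits with many actions, using actions that are informative but costly. Hao et al. (2021) used an informative state in their SMDP lower bound. We borrow this device. Golowich et al. (2024) learn a near-optimal policy in an SMDP in polynomial time, with polynomial but not sharp sample complexity.

Xie et al. (2023) analyzed the optimistic algorithm GOLF (Jin et al., 2021) under coverability. An SMDP has coverability $O(sA)$, so their analysis gives $\tilde O(sH^2\sqrt{AN})$ when function-class size is charged per period. We use global optimism and their potential argument, and improve this bound by at least $\sqrt H$.

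Huang and Cheng (2026) showed that $\tilde\Theta(H^3rA\log|\Theta|/\epsilon^2)$ episodes are needed and sufficient to find an $\epsilon$-optimal policy in a homogeneous rank-$r$ MDP from a finite model class $\Theta$. Their lower bound makes the learner wait for a rare opportunity, as ours does. SMDPs have no finite model class, and our hard instances must also be sparse and well conditioned.

Several other tools have precedents. Zanette and Wainwright (2022) test Bellman residuals against a family of functions. Amortila et al. (2024) use thresholding to keep distribution shift from amplifying approximation error. Zhang et al. (2024) introduced the maximum of the variances over periods, and Kim et al. (2024, Lemma 5.4) state a total-variance bound for one period. We also use Maurey's sampling argument (Pisier, 1981) and barycentric spanners (Awerbuch and Kleinberg, 2008). The hardness of sparse detection without adaptive sampling is due to Ingster et al. (2010).

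## 3 SPARSE LINEAR MARKOV DECISION PROCESS

This section defines the model and states the lower bound.

### 3.1 Problem Formulation

The MDP has a measurable state space $\mathcal X$, an action set $\mathcal A$ of size $A$, a known reward $r(x,a)\in[0,1]$ and an unknown kernel $P$. The reward and kernel are the same in all $H$ periods. Each episode starts from $x_1\sim P_0$, with $P_0$ unknown, and ends when $x_{H+1}$ is observed.

**Definition 3.1 (SMDP; Hao et al., 2021).** Given known features $\phi:\mathcal X\times\mathcal A\to[-1,1]^d$, the MDP is $s$-sparse if $P(\cdot|x,a)=\sum_i\phi_i(x,a)\psi_i(\cdot)$ for finite signed measures $\psi_i$, at most $s$ of which are nonzero.

For bounded $f$, the vector $\psi f=\int f\,d\psi$ is $s$-sparse and $Pf=\phi^\top\psi f$. The optimal value functions therefore satisfy

$$V_h^\star(x)=\max_a\{r(x,a)+\phi(x,a)^\top w_h^\star\},\qquad w_h^\star=\psi V_{h+1}^\star,\qquad V^\star_{H+1}=0.$$

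Write $\mathbb Vf=Pf^2-(Pf)^2$ and $\bar v=\max_h\mathbb VV_h^\star$. An algorithm that plays policies $\pi_1,\dots,\pi_N$ has regret
$$R=\sum_{n=1}^N\big[V_1^\star(x_1^n)-V_1^{\pi_n}(x_1^n)\big].$$

Let $\Sigma=\mathbb E[H^{-1}\sum_h\phi(x_h,a_h)\phi(x_h,a_h)^\top]$ under the uniform policy.

**Definition 3.2 (Restricted eigenvalue).** For $\sigma\in(0,1]$, the class $\mathcal M(s,\sigma)$ consists of the $s$-sparse MDPs such that $z^\top\Sigma z\ge\sigma\|z_I\|_2^2$ whenever $|I|\le s$ and $\|z_{I^c}\|_1\le3\|z_I\|_1$.

Let $\sigma_j(M)=\min\{z^\top Mz:\|z\|_2=1,\ \|z\|_0\le2j\}$. Taking $I$ to index the $s$ entries of largest magnitude shows that $\sigma_s(\Sigma)\ge\sigma/2$ on $\mathcal M(s,\sigma)$.

Fix $\delta\in(0,1)$ and put $\iota=C_0\log(2dHN/\delta)$. The letters $c,C$ denote positive absolute constants, and $\lesssim$ hides absolute constants and powers of $\iota$. The constants $C_0,C_1,C_2$ are chosen sufficiently large, in that order. Our sample-size condition is

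$$N\ge C_2s^4H^2\iota^2/\sigma^4.\tag{1}$$

### 3.2 A Regret Lower Bound

Recall $U=\min\{H,1/\sigma\}$ and $\kappa=\sigma/U$. Put $\alpha=sAN$ and $\beta=s^2N^2/\kappa$. Let $\Phi=\min_i\Phi_i$, with the following terms.

| Term | Value | Range where it is the minimum |
|---|---|---|
| $\Phi_1=\beta^{1/3}$ | $(s^2N^2/\kappa)^{1/3}$ | $N\le A^3\kappa^2/s$ |
| $\Phi_2=(\alpha\beta)^{1/5}$ | $(s^3AN^3/\kappa)^{1/5}$ | $A^3\kappa^2/s\le N\le s^4A^3\kappa^2$ |
| $\Phi_3=(\alpha^2\beta s)^{1/7}$ | $(s^5A^2N^4/\kappa)^{1/7}$ | $s^4A^3\kappa^2\le N\le s^4A^3\kappa^2U^7$ |
| $\Phi_4=(\alpha sU)^{1/2}$ | $s\sqrt{AUN}$ | $N\ge s^4A^3\kappa^2U^7$ |

**Theorem 3.1 (Regret lower bound).** Suppose $s\ge C$, $A\ge4$, $H\ge C\log s$, $\sigma\le c$, $d\ge s^5A^2H^3$ and $N\ge s^4H^2/\sigma^2$. For every algorithm there is an $s$-sparse MDP with $\Sigma\succeq\sigma I$ on which $\mathbb E[R]\ge cH\Phi$.

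In the hard instance, one of about $sAu$ options is useful. It is offered on a $1/u$ fraction of the steps, and its advantage is a sum of $k$ hidden signs. Searching the options costs regret $H\sqrt{\alpha uk}$. Learning from well-conditioned but unrewarding states costs $H(\beta/(u^2k))^{1/3}$. As $N$ grows, the hardest $k$ rises from $1$ to $s$, and then the hardest $u$ rises from $1$ to $U$. This produces the four phases.

**Corollary 3.2.** No algorithm satisfies the guarantee in Theorem 5.5 of Kim et al. (2024).

*Proof.* Fix constants $s,H,\sigma$ allowed by Theorem 3.1. Set $N=A^3$ and $d=s^5A^2H^3$, and let $A\to\infty$. Every $\Phi_i$ has order $N^{2/3}$. Their guarantee with $\delta=1/N$ would give $\mathbb E[R]=O(\sqrt{N\log N})$. ∎

Their proof treats certain pseudo-actions as uniformly distributed. However, a pseudo-action that is resampled until it matches the played action has the law of the played action. Their definition also writes the restricted eigenvalue as a square, while their proofs do not. We follow the proofs, and the corollary holds under either reading.

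## 4 PROPOSED METHOD

The method first explores uniformly to localize the weights and estimate variances. It then plays optimistically among the weights that pass a family of tests.

### 4.1 Localized Q-Value Functions

Let $\mathcal Z$ be the set of vectors in $(32dN)^{-1}\mathbb Z^d$ with sup-norm at most $2dHN$. Let $\mathcal W\subset\mathcal Z$ contain those with sup-norm at most $HN$. Put $|z|=\max\{1,\|z\|_0\}$.

Define $Q[w]=\Pi_{[0,H]}(r+\phi^\top w)$, where $\Pi$ denotes clipping, and $V[w]=\max_aQ[w]$. For $\mathbf w\in\mathcal W^H$, put $V_h^{\mathbf w}=V[w_h]$, $V_{H+1}^{\mathbf w}=0$ and $|\mathbf w|=\max_h|w_h|$.

We write a transition as $(x_t,a_t,x_t')$, with $\phi_t=\phi(x_t,a_t)$. From $m$ uniform episodes, compute $\hat\Sigma=(mH)^{-1}\sum_t\phi_t\phi_t^\top$ and, for $j\in[d]$,

$$\hat\sigma_j=\sigma_j(\hat\Sigma),\qquad \hat U_j=\min\{H,1/\hat\sigma_j\},\qquad B_j=C_1j\sqrt{\iota\hat U_j/(m\hat\sigma_j)}.$$

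Call $j$ *admissible* if $9HB_j^2\le1$. Given a sparsity level $\bar s$, put $B=B_{\bar s}$. Let $\hat w(f)$ minimize $\sum_t(f(x_t')-\phi_t^\top w)^2$ on these data subject to $\|w\|_0\le\bar s$, with $\hat w(0)=0$. The candidate set is

$$\mathcal C=\big\{\mathbf w\in\mathcal W^H:\ |\mathbf w|\le\bar s,\ \ \|w_h-\hat w(V_{h+1}^{\mathbf w})\|_1\le2B\text{ for all }h\big\}.$$

Let $f_1,\dots,f_H$ be the value functions of any one candidate, and set

$$\tilde v_h=2H\phi^\top\hat w\big(f_h^2/(2H)\big)-\big(\phi^\top\hat w(f_h)\big)^2,\qquad\hat v=2\max_h\tilde v_h+6H.$$

Let $\mathcal U=\{H,H/2,H/4,\dots\}\cap[1,H]$. The *variance level* $\hat u(x,a)$ is the least element of $\mathcal U$ that is at least $\min\{H,\hat v(x,a)/H\}$.

### 4.2 Proposed Algorithm

Let $\Theta=\{1/N,2/N,4/N,\dots\}\cap(0,H]$. For $z\in\mathcal Z$, $\theta\in\Theta$ and $u\in\mathcal U$ with $\theta\le u$, define

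$$G(z,\theta,u)=\{(x,a):\phi(x,a)^\top z\ge3\theta/4,\ \hat u(x,a)=u\}.$$

A candidate $\mathbf w$ *passes* at episode $n$ if, for every $h$ and every such set $G=G(z,\theta,u)$,

$$\sum_t\mathbf 1_G(x_t,a_t)\Big[\phi_t^\top w_h-V_{h+1}^{\mathbf w}(x_t')-\frac\theta8\Big]\le\frac{16Hu\iota|z|}{\theta}.\tag{2}$$

The sum runs over all periods of episodes $m+1,\dots,n-1$.

**Algorithm 1: Localized Optimism with Threshold Tests (LOTT).**

1. Play uniformly for $m$ episodes, and compute $\mathcal C$ and $\hat u$.
2. For $n>m$, choose a passing candidate $\mathbf w^n\in\mathcal C$ that maximizes
$$\frac1{n-1}\sum_{i<n}V_1^{\mathbf w}(x_1^i)-\lambda_{|\mathbf w|}|\mathbf w|.$$
3. Play the policy $\pi_n$ that is greedy for $Q[w_1^n],\dots,Q[w_H^n]$.

An empty average is zero. If any other step is undefined, play arbitrarily. We use three tunings.

| Tuning | $m$ | First stage | $\lambda_j$ |
|---|---|---|---|
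| T1 | $\lceil\Phi\rceil$ | $\bar s=s$ | $0$ |
| T2 | $\lceil\sqrt N\rceil$ | $\bar s$ is the largest admissible $j$ | $H\sqrt{A\hat U_j/N}$ |
| T3 | $0$ | $\mathcal C=\mathcal W^H$, $\hat u\equiv H$, $\hat U_j\equiv H$ | $H\sqrt{A\hat U_j/N}$ |

Neither T2 nor T3 uses $s$ or $\sigma$.

## 5 REGRET ANALYSIS

For T1 and T2, assume (1) and that the MDP lies in $\mathcal M(s,\sigma)$. For T3, assume only that the MDP is $s$-sparse and

$$\|\psi f\|_\infty\le N\|f\|_\infty\quad\text{for all bounded }f.\tag{3}$$

Condition (3) is automatic for T1 and T2, because $\sigma_s(\Sigma)\|\psi f\|_2^2\le\|f\|_\infty^2$. Lemma 5.1, Theorem 5.2 and Lemma 5.4 below hold on a common event of probability at least $1-\delta$.

### 5.1 Analysis for Tail Inequality

For $n>m$, define

$$z_{n,h}=w_h^n-\psi V_{h+1}^{\mathbf w^n},\qquad e_{n,h}=V_{h+1}^{\mathbf w^n}-V_{h+1}^\star,\qquad\ell_n=s+|\mathbf w^n|,$$

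and let $L=\sum_{n>m}\ell_n$. The set on which the Bellman error reaches $\theta$ at variance level $u$, and its total mass, are

$$E_{n,h}=\{\phi^\top z_{n,h}\ge\theta,\ \hat u=u\},\qquad M(\theta,u)=\sum_{n>m}\sum_h\mathbb P^{\pi_n}\big((x_h,a_h)\in E_{n,h}\big).$$

**Lemma 5.1 (Regret decomposition).**
$$R\le Hm+\lambda_s(3sN-L)+CH\iota\sqrt{N+L}+\sum_{\theta\le u}\theta M(\theta,u).$$

Let $\rho_{n,h}$ be the conditional law of $(x_h^n,a_h^n)$ given everything observed before $x_h^n$. Put $D_n=\sum_{m<i<n}\sum_h\rho_{i,h}$.

**Theorem 5.2 (Tail inequality for Bellman errors).** For all $n>m$, $h$ and $\theta\le u$, there is a set $G_{n,h}\subseteq\{\hat u=u\}$ with $\rho_{n,h}(E_{n,h}\setminus G_{n,h})\le1/N$ and

$$D_n(G_{n,h})\le\frac{C\iota}{\theta^2}\Big[Hu\min\Big\{\ell_n,\ 1+\frac{\iota\|z_{n,h}\|_1^2}{\theta^2}\Big\}+\ell_n\|e_{n,h}\|_\infty^2\Big].$$

The minimum is the source of the intermediate rates. Once $\|z_{n,h}\|_1$ is of order $B$, an error of size $\theta$ is exposed by a test with about $B^2/\theta^2$ coordinates, which can be far fewer than $s$. The next two lemmas control the remaining quantities.

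**Lemma 5.3 (Total variance).** For every policy and every $h$,
$$\mathbb E\sum_{k=1}^H\mathbb VV_h^\star(x_k,a_k)\le13H^2,\qquad\mathbb E\sum_{k=1}^H\bar v(x_k,a_k)\le13H^2(1+\log_2H)^2.$$

Let $\mathbf w^\circ\in\mathcal W^H$ be $\mathbf w^\star$ rounded toward zero. Then $|\mathbf w^\circ|\le s$ and $\|w_h^\circ-w_h^\star\|_1\le1/(32N)$.

**Lemma 5.4 (Localization).** Under T1 and T2:

(i) $\sigma/4\le\hat\sigma_s\le2\sigma_s(\Sigma)$, and $s$ is admissible.

(ii) $\mathbf w^\circ\in\mathcal C$.

(iii) Every $\mathbf w\in\mathcal C$ satisfies $\|w_h-\psi V_{h+1}^{\mathbf w}\|_1\le3B$ and $\|V_h^{\mathbf w}-V_h^\star\|_\infty\le3HB\le\sqrt H$ for all $h$.

(iv) $\bar v\le H\hat u\le8\bar v+28H$.

### 5.2 A Regret Bound of LOTT

**Theorem 5.5 (Regret upper bound).** For each tuning, under the assumptions at the start of Section 5, with probability at least $1-\delta$,

$$R\lesssim\begin{cases}H\Phi&\text{under T1},\\ sH\sqrt{AUN}&\text{under T2},\\ sH\sqrt{AHN}&\text{under T3}.\end{cases}$$

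Take $\delta=1/N$. Under (1) and the conditions of Theorem 3.1, we obtain

$$\inf_{\text{algorithms}}\ \sup_{\mathcal M(s,\sigma)}\mathbb E[R]=\tilde\Theta(H\Phi).$$

T2 is optimal throughout the fourth phase. Applying Theorem 3.1 with $\sigma=c/H$ shows that, for large $N$, T3 is optimal when no eigenvalue condition is imposed.

## A TECHNICAL LEMMAS

### A.1 Probabilistic Inequalities

Let $X_t$ be adapted, and let $\mathbb E_t$ denote expectation given the past. Each of the following standard inequalities holds for all partial sums at once with probability at least $1-e^{-y}$.

- **(F1)** If $\mathbb E_tX_t=0$, $|X_t|\le b$ and $0<\lambda\le1/b$, then $\sum X_t\le\lambda\sum\mathbb E_tX_t^2+y/\lambda$.
- **(F2)** If $X_t$ is conditionally $b_t$-sub-Gaussian with $b_t$ predictable, and $\lambda>0$, then $\sum X_t\le\frac\lambda2\sum b_t^2+y/\lambda$.
- **(F3)** If $0\le X_t\le b$, then $\sum\mathbb E_tX_t\le2\sum X_t+2by$. Likewise, $\sum X_t\le2\sum\mathbb E_tX_t+by$.
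- **(F4)** (Abbasi-Yadkori et al., 2011, Theorem 1.) If $X_t$ is conditionally $b$-sub-Gaussian, the vectors $g_t$ are predictable and $\Lambda=I+\sum g_tg_t^\top$, then $\|\sum g_tX_t\|_{\Lambda^{-1}}^2\le b^2(\log\det\Lambda+2y)$.

At most $(128d^3HN^2)^j$ vectors in $\mathcal Z$ have $j$ nonzero entries. For large $C_0$, therefore,

$$\sum_{z\in\mathcal Z}e^{-\iota|z|}\le\delta(2dHN)^{-10}.$$

This makes the total failure probability of the union bounds in Sections B.3–B.6 at most $\delta$.

### A.2 A Variational Form of the Rate

**Lemma A.1.**
$$\Phi=\max_{1\le k\le s,\ 1\le u\le U}\min\big\{(\alpha uk)^{1/2},\ (\beta/(u^2k))^{1/3}\big\},$$
where $k$ and $u$ are real. If $N\ge s^4H^2/\sigma^2$, then $\sqrt{sN}\le\Phi\le N(sH)^{-2/3}$.

*Proof.* Suppose $y^2\le\alpha uk$ and $y^3\le\beta/(u^2k)$. Then $y^3\le\beta$, $y^5\le\alpha\beta$, $y^7\le\alpha^2\beta s$ and $y^2\le\alpha sU$. Hence $y\le\Phi$.

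For the converse, move $(k,u)$ from $(1,1)$ to $(s,1)$ and then to $(s,U)$. The first term increases and the second decreases. If they meet, their common value is $\Phi_2$ on the first segment and $\Phi_3$ on the second. Otherwise, the minimum equals $\Phi_1$ at the start or $\Phi_4$ at the end.

Finally, $\sigma^2\le\kappa\le1$. The choice $k=u=1$ gives the lower estimate, and $\Phi\le\Phi_1$ gives the upper one. ∎

### A.3 Coverage

**Lemma A.2.** There is a measure $\nu$ on $\mathcal X\times\mathcal A$, of mass at most $2sA$, that dominates $P(dx'|x,a)\pi(a'|x')$ for all $x,a,\pi$. If $\sigma_s(\Sigma)>0$, it can be chosen so that also $\int\bar v\,d\nu\lesssim sAH/\sigma_s(\Sigma)$.

*Proof.* Restrict the features to the active coordinates. They span a space of dimension at most $s$. Choose a basis of feature vectors whose absolute determinant is at least half the supremum. By Cramer's rule, every feature vector has coefficients in $[-2,2]$ in this basis. Thus $P(\cdot|x,a)\le\nu_1:=2\sum_iP(\cdot|x_i,a_i)$, where the sum is over the basis.

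Let $\mu$ be the average law of $x_2,\dots,x_{H+1}$ under the uniform policy. For a set $F$, put $y=\psi(F)$ and $p=\sup_{x,a}P(F|x,a)$. Then

$$p^2\le s\|y\|_2^2\le\frac{s\,y^\top\Sigma y}{\sigma_s(\Sigma)}\le\frac{s\,p\,\mu(F)}{\sigma_s(\Sigma)}.$$

So $P(\cdot|x,a)\le\nu_2:=s\mu/\sigma_s(\Sigma)$. Let $\nu$ be the product of $\nu_1\wedge\nu_2$ with counting measure on $\mathcal A$, using $\nu_1$ alone if $\sigma_s(\Sigma)=0$. The integral bound follows from Lemma 5.3 for the uniform policy, with $\bar v\le H^2$ at $x_{H+1}$. ∎

The next lemma is the potential argument of Xie et al. (2023), pooled over periods.

**Lemma A.3.** Let $\rho_{n,h}\le\nu$ be measures indexed by at most $N$ episodes and $J$ periods. Let $D_n=\sum_{i<n}\sum_h\rho_{i,h}$, and let $|\nu|$ be the mass of $\nu$. For any sets $G_{n,h}$,

$$\sum_{n,h}\rho_{n,h}(G_{n,h})\le2J|\nu|+\Big(2|\nu|\log N\sum_{n,h}D_n(G_{n,h})\Big)^{1/2}.$$

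*Proof.* Let $p_{n,h}\le1$ and $q_n$ be the densities of $\rho_{n,h}$ and $D_n$. Since $q_{n+1}-q_n\le J$, we have pointwise

$$\sum_{n:q_n<J}\sum_hp_{n,h}\le2J,\qquad\sum_{n:q_n\ge J}\sum_h\frac{p_{n,h}^2}{q_n}\le\sum_{n:q_n\ge J}2\log\frac{q_{n+1}}{q_n}\le2\log N.$$

Integrate, and apply Cauchy–Schwarz on the part where $q_n\ge J$. ∎

### A.4 Sparse Detection under Adaptive Sampling

Consider a finite process with a hidden parameter $l\in[M]^J$. Each step proceeds as follows.

1. The past determines whether the step is *eligible*.
2. A fresh uniform array $\varepsilon\in\{\pm1\}^{J\times M}$ is revealed, followed by variables whose conditional law does not depend on $l$. These determine whether an eligible step is *active*.
3. An outcome is drawn from a law that does not depend on $l$, with one exception. At an active step, mass $\xi=g\sum_j\varepsilon_{j,l_j}$ is moved between two designated outcomes, each of which has probability at least $p$ before the move.

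**Lemma A.4.** Suppose every path has at most $n$ active steps and at most $n'$ eligible steps. Suppose also that $gJ\le p/2$, $ng^2/p\le1/16$ and $M\ge16Jn'/n$. Then the law of the process with uniform $l$ is within total variation $1/8$ of its law with $\xi\equiv0$.

*Proof.* If $l$ and $l'$ differ in one coordinate, the chi-square divergence between their outcome laws at an active step is at most $16g^2/p\le1/n$. The squared likelihood ratio, divided by $(1+1/n)^{\#\text{active steps}}$, is therefore a supermartingale under $P_{l'}$. Summing over complete histories $\omega$ gives $\sum_\omega P_l(\omega)^2/P_{l'}(\omega)\le e$.

Fix all coordinates except $l_j$, and let $P_i$ be the law with $l_j=i$. The final posterior of $l_j$ has expected squared Euclidean norm

$$\frac1{M^2}\sum_{i,\omega}\frac{P_i(\omega)^2}{M^{-1}\sum_{i'}P_{i'}(\omega)}\le\frac1{M^3}\sum_{i,i',\omega}\frac{P_i(\omega)^2}{P_{i'}(\omega)}\le\frac eM.$$

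By Jensen's inequality, the same bound holds for the posterior given the history alone. Let $\pi_{t,j}$ be that posterior before step $t$. Its squared norm is a submartingale and eligibility is predictable, so

$$\mathbb E\sum_{t\text{ eligible}}\|\pi_{t,j}\|_2^2\le en'/M.$$

Under the mixture, the mass moved at an active step is $\bar\xi_t=g\sum_j\langle\varepsilon_{j,\cdot},\pi_{t,j}\rangle$. Its second moment given the past is $g^2\sum_j\|\pi_{t,j}\|_2^2$. The chain rule and $\mathrm{KL}\le\chi^2$ give

$$\mathrm{KL}\le\frac2p\,\mathbb E\sum_{t\text{ eligible}}\bar\xi_t^2\le\frac{2eg^2Jn'}{pM}\le\frac1{32}.$$

Pinsker's inequality completes the proof. ∎

## B MISSING PROOFS

### B.1 Proof of Theorem 3.1

**Step 1: the instances.** Let $c_0\le1$ be the absolute constant of Step 2, and assume $\sigma\le c_0$. Put $U'=\min\{H,\lfloor c_0/\sigma\rfloor\}$, which is of order $U$, and $\gamma^2=\sigma U'/c_0\le1$.

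Decreasing a maximizer in Lemma A.1 by constant factors gives integers $1\le k\le s/4$ and $1\le u\le U'$ with

$$\Phi^2\le C\alpha uk,\qquad\Phi^3\le\beta/(u^2k).\tag{4}$$

Let $S\in(s/4,s/2]$ be a power of two. For a small constant $c_1$, set

$$q=\Big\lfloor\frac s{4k}\Big\rfloor,\quad K=Su\Big\lfloor\frac A4\Big\rfloor,\quad M_1=kuK,\quad M_2=16s,$$
$$p_1=\frac u{8H},\quad p_2=\frac{U'}{8H},\quad\epsilon=\frac{c_1\Phi}N,\quad b=\frac{\epsilon p_1}{q\sqrt k}.$$

Lemma A.1 gives $\epsilon\sqrt k\le c_1$, so $kqb\le p_1/2\le p_2/2$.

There is a fixed initial state with reward $0$. Every other state has a *type* and a *context*. The types are the sites $i\in\mathbb Z_S$, lab, good and bad, with rewards $1/2$, $0$, $1$ and $0$ respectively. The context is drawn afresh at each step, uniformly from the triples

$$(y,\varepsilon,\zeta)\in[u]\times\{\pm1\}^{k\times M_1}\times\{\pm1\}^{d-S-3}.$$

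The base law $\varpi(\cdot|x,a)$ of the next type is as follows.

- From the initial state, $\lfloor A/2\rfloor$ actions lead to the lab. The others lead to a uniform site.
- The lab moves to good with probability $p_2$, moves to bad with probability $3p_2$, and otherwise stays.
- Good and bad are absorbing.
- At site $i$ there are three groups of $\lfloor A/4\rfloor$ actions. The first moves to $2i$ and the second to $2i+1$. The third group consists of *gambles*, which move to good and to bad with probability $p_1$ each, and otherwise stay. All remaining actions *wait* at $i$.

An *arm* is a triple $o=(i,y,a)$ with $a$ a gamble, so there are $K$ arms. It is *pulled* when $a$ is played at site $i$ with context coordinate $y$.

Let $\mathsf H$ be an $S\times S$ Hadamard matrix. The first $S$ features are $\mathsf H$ applied to the site probabilities in $\varpi$. The next three are the lab, good and bad probabilities in $\varpi$.

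Among the remaining *signal* coordinates, label a subset by
$$(o,j,l,j',l')\in[K]\times[k]\times[M_1]\times[q]\times[M_2].$$
This uses at most $s^5A^2H^3/64$ coordinates. In the lab, the signal block is $\gamma\zeta$. When arm $o$ is pulled, each coordinate $(o,j,l,j',l')$ equals $\varepsilon_{j,l}$. All other signal entries are zero.

Let $\mu_\tau$ be the law of a state of type $\tau$. The first $S$ measures are $\psi_i=S^{-1}\sum_{i'}\mathsf H_{ii'}\mu_{i'}$. The next three are $\mu_{\rm lab},\mu_{\rm good},\mu_{\rm bad}$. Together these reproduce $\varpi$.

An instance is given by an arm $o^\star$ and indices $l_j\in[M_1]$ and $l'_{jj'}\in[M_2]$. It has $\psi=b(\mu_{\rm good}-\mu_{\rm bad})$ on the $kq$ coordinates $(o^\star,j,l_j,j',l'_{jj'})$, and zero on the other signal coordinates. The sparsity is at most $S+3+kq\le s$.

The effect is to move mass $\xi$ from bad to good. When $o^\star$ is pulled, $\xi=qb\sum_j\varepsilon_{j,l_j}$. In the lab, $\xi$ is $\gamma b$ times a sum of $kq$ distinct entries of $\zeta$. Elsewhere $\xi=0$. Since $|\xi|\le p_1/2$, the kernel is valid.

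**Step 2: the eigenvalue.** Consider the uniform policy. It enters the lab, and the sites, with probability at least $1/3$ each. In both regions the absorption probability per step is at most $U'/(2H)$.

The expected fractions of time spent in the lab and spent waiting at a site are therefore each at least $c/U'$. The current site remains uniform, because the moves preserve the uniform law and the absorption probability is the same at all sites. The lab has absorption probability at least $1/(2H)$, so good and bad each occupy a constant expected fraction of the time.

Split $z\in\mathbb R^d$ into blocks according to the features. Keep only these four kinds of steps, and use $\mathsf H\mathsf H^\top=SI$, $\mathbb E\zeta=0$ and $\mathbb E\zeta\zeta^\top=I$. This gives

$$z^\top\Sigma z\ge\frac c{U'}\Big[\|z_{\rm site}\|^2+\gamma^2\|z_{\rm sig}\|^2+z_{\rm good}^2+z_{\rm bad}^2+\big((1-4p_2)z_{\rm lab}+p_2z_{\rm good}+3p_2z_{\rm bad}\big)^2\Big].$$

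Since $4p_2\le1/2$, the right side is at least $c_0\gamma^2\|z\|^2/U'$, where $c_0$ does not depend on $U'$ or $\gamma$. Hence $\Sigma\succeq\sigma I$.

**Step 3: values.** In the lab, $\xi$ has mean zero and does not depend on the action. Entering the lab thus leads to good with probability at most $1/4$, and has value at most $(H-1)/4$.

On the site branch, the reward changes by $\xi_h$ in conditional mean at step $h$. The value of that branch is therefore $(H-1)/2+\sum_h(H-h)\mathbb E\xi_h$.

One policy reaches the site of $o^\star$ in $\log_2S$ moves, pulls $o^\star$ whenever it is offered with $\xi>0$, and otherwise waits. It arrives by step $H/4$. It is absorbed with probability at most $2p_1/u=1/(4H)$ per step. Khintchine's inequality gives $\mathbb E(\sum_j\varepsilon_{j,l_j})_+\ge c\sqrt k$, so each step $h\in[H/4,H/2]$ contributes at least $cH\epsilon p_1/u=c\epsilon/8$. For an absolute constant $c_2>0$, it follows that

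$$V_1^\star\ge(H-1)/2+c_2H\epsilon.$$

Now take any policy that pulls $o^\star$ an expected $t$ times per episode. A pull requires the right value of $y$, and contexts are fresh. By Cauchy–Schwarz,

$$\sum_h\mathbb E\big[|\xi_h|\mathbf 1_{\rm pull}\big]\le\sqrt{tH\epsilon^2p_1^2/u}\le\epsilon\sqrt{p_1t}.$$

The regret of this policy in one episode is thus at least

$$H\epsilon\big(c_2-\sqrt{p_1t}\big)\ge H\epsilon\Big(\frac{c_2}2-\frac{p_1t}{2c_2}\Big).\tag{5}$$

**Step 4: indistinguishability.** Over all episodes, let $T_1$ count the pulls of $o^\star$ and let $T_2$ count the lab steps. Set $n_1=\lceil4N/(p_1K)\rceil$ and $n_2=\lceil N\epsilon/p_2\rceil$.

Let $P_\emptyset$ be the law with $b=0$. An episode has at most $1/(2p_1)$ gambles in expectation. By averaging over arms and Markov's inequality, we can fix $o^\star$ with $P_\emptyset(T_1\le n_1)\ge7/8$.

By (4), $K\ge sAu/32$ and $q\ge s/(8k)$, for small $c_1$ we have

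$$\frac{n_1(qb)^2}{p_1}\le\epsilon^2+\frac{4N\epsilon^2}{kK}\le\frac1{16},\qquad\frac{n_2(\gamma b)^2}{p_2}\le\epsilon^2+\frac{N\epsilon^3u^2\sigma}{c_0q^2kU'}\le\frac1{16}.$$

Consider the *capped* process, in which the arm signal is switched off after $n_1$ pulls and the lab signal after $n_2$ lab steps. Draw all indices uniformly, and apply Lemma A.4 twice.

- Condition on $(l_j)$ and remove the lab signal. The parameter is $(l'_{jj'})$, which does not affect the arm signal. Take $J=kq$, $g=\gamma b$, $p=p_2$, $n=n'=n_2$ and $M=M_2$.
- Then remove the arm signal. The parameter is $(l_j)$. Take $J=k$, $g=qb$, $p=p_1$, $n=n_1$, $n'=NH$ and $M=M_1\ge16kNH/n_1$.

The capped mixture is therefore within total variation $1/4$ of $P_\emptyset$.

Let $F$ be the event that pull number $n_1+1$ occurs while at most $n_2$ lab steps have been taken. The capped and true processes agree until a cap is exceeded, so $F$ has the same probability under both. Since $P_\emptyset(F)\le1/8$, some instance has $\mathbb P(F)\le3/8$.

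Outside $F$, either $T_1\le n_1$ or $T_2>n_2$. On that instance, one of these two events has probability at least $1/4$.

**Step 5: regret.** Suppose $\mathbb P(T_2>n_2)\ge1/4$. A lab episode costs at least $(H-1)/4$ and has at most $1/(4p_2)$ lab steps in expectation. Hence
$$\mathbb E[R]\ge(H-1)p_2\mathbb E[T_2]\ge cHN\epsilon.$$

Otherwise $\mathbb P(T_1\le n_1)\ge1/4$. Sum (5) over the episodes that begin with at most $n_1$ earlier pulls. Their expected number is at least $N/4$, and they contain at most $n_1+H$ pulls. The other episodes have nonnegative regret. Thus

$$\mathbb E[R]\ge H\epsilon\Big(\frac{c_2N}8-\frac{4N/K+H}{2c_2}\Big)\ge cHN\epsilon,$$

because $K\ge s/4$, $N\ge s^4H$ and $s\ge C$. Since $N\epsilon=c_1\Phi$, the theorem follows. ∎

### B.2 Proof of Lemma 5.3

Let $W_i$ be the optimal value with $i$ periods remaining. Induction on the Bellman equation gives $0\le W_{i+1}-W_i\le1$.

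For $i\le H$, put $g_k=W_i(x_k)-PW_i(x_k,a_k)$. Since $PW_i\le W_{i+1}$, we have $g_k\ge-1$. Telescoping gives $\mathbb E\sum_kg_k\le H$. Hence $\mathbb E\sum_k|g_k|\le3H$.

For $i+j\le H$, the function $f=W_{i+j}-W_i$ takes values in $[0,j]$. Telescoping $f^2$ gives

$$\mathbb E\sum_k\mathbb Vf(x_k,a_k)\le j^2+2j\,\mathbb E\sum_k|f(x_k)-Pf(x_k,a_k)|\le13jH.\tag{6}$$

Taking $i=0$ proves the first claim.

Put $J=1+\lfloor\log_2H\rfloor$. Each $W_i$ is a sum of at most $J$ increments over dyadic subintervals of $[0,H]$. So $\bar v\le J\sum_f\mathbb Vf$, where $f$ ranges over all such increments. There are $J$ possible lengths $j$, and at most $H/j$ intervals of each length. Summing (6) gives $13J^2H^2$. ∎

### B.3 Proof of Lemma 5.4

**Part (i).** By Lemma A.1 and (1), we have $N\ge m\ge\sqrt N\ge\sqrt{C_2}s^2H\iota/\sigma^2$. Hoeffding's inequality over episodes bounds every entry of $\hat\Sigma-\Sigma$ by $\sqrt{2\iota/m}$ in absolute value. Hence
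$$|\hat\sigma_s-\sigma_s(\Sigma)|\le2s\sqrt{2\iota/m}\le\sigma/4.$$
This gives the eigenvalue bounds. It also gives $B_s^2\le16C_1^2s^2\iota/(m\sigma^2)\le1/(9H)$.

**A regression bound.** We show that

$$\|\hat w(f)-\psi f\|_1\le B\quad\text{for }f=V[w]\text{ and }f=V[w]^2/(2H),\tag{7}$$

whenever $w\in\mathcal W$, $|w|\le\bar s$ and $\|V[w]-V_h^\star\|_\infty\le\sqrt H$ for some $h$.

Write $f=g\circ V[w]$, where $g:[0,H]\to[0,H]$ is 1-Lipschitz. Put $f^\star=g\circ V_h^\star$. Then $\mathbb Vf^\star\le\mathbb VV_h^\star$ and $\|f-f^\star\|_\infty\le\sqrt H$. Define $\Lambda=mH\hat\Sigma$ and
$$\Xi(f)=\sum_t\phi_t\big(f(x_t')-Pf(x_t,a_t)\big).$$

Lemma 5.3 and (F3), applied over episodes, give
$$\sum_t\mathbb VV_h^\star(x_t,a_t)\le26mH^2+H^3\iota\le27mH^2.$$
Applying (F1) to each coordinate with $\lambda=H^{-1}\sqrt{\iota/m}$ yields

$$\|\Xi(f^\star)\|_\infty\le CH\sqrt{m\iota}.\tag{8}$$

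Next apply (F4) with $y=2j\iota$, for every $j$, every support of size at most $2j$, every $w$ with $|w|\le j$, and every $h$ and $g$. For $f'\in\{f^\star,f-f^\star\}$ and $\|z\|_0\le2j$, this gives

$$|z^\top\Xi(f')|\le C\|f'\|_\infty\sqrt{j\iota}\,\|z\|_{\Lambda+I}.\tag{9}$$

Take $j=\bar s\ge s$ and $z=\hat w(f)-\psi f$. Admissibility gives $mH\hat\sigma_j\ge1$, so $\|z\|_{\Lambda+I}^2\le2\|z\|_\Lambda^2$. Also,
$$\|z\|_1\le\sqrt{2j/(mH\hat\sigma_j)}\,\|z\|_\Lambda.$$

Since $\psi f$ is feasible for the least-squares problem, $\|z\|_\Lambda^2\le2z^\top\Xi(f)$. Use the better of (8) and (9) for $f^\star$, and use (9) for $f-f^\star$. Then

$$\|z\|_\Lambda\le C\sqrt{jH\iota}\,\big(\min\{\hat\sigma_j^{-1/2},\sqrt H\}+1\big)\le C\sqrt{jH\iota\hat U_j}.$$

This proves (7).

**Part (ii).** We have $\|\psi f\|_1\le\sqrt{s/\hat\sigma_{\bar s}}\,\|f\|_\infty$ for every bounded $f$. Together with (7), this gives

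$$\|w_h^\circ-\hat w(V_{h+1}^{\mathbf w^\circ})\|_1\le\frac{1+\sqrt{s/\hat\sigma_{\bar s}}}{32N}+B\le2B.$$

**Part (iii).** Induct backward on $h$. Suppose $\|V_{h+1}^{\mathbf w}-V_{h+1}^\star\|_\infty\le3B(H-h)$, which is at most $\sqrt H$. Then (7) and the definition of $\mathcal C$ give $\|w_h-\psi V_{h+1}^{\mathbf w}\|_1\le3B$. The operator $P$, clipping and maximization are nonexpansive in sup-norm. Hence $\|V_h^{\mathbf w}-V_h^\star\|_\infty\le3B(H-h+1)$.

**Part (iv).** By (7) and $B\le1/3$,
$$|\tilde v_h-\mathbb Vf_h|\le4HB+B^2\le2H.$$
By (iii), each of $\mathbb Vf_h$ and $\mathbb VV_h^\star$ is at most twice the other plus $2H$. Thus $\max\{\bar v,2H\}\le\hat v\le4\bar v+14H$. The claim follows from $\bar v\le H^2$ and $H\hat u\le2\hat v$. ∎

### B.4 Proof of Theorem 5.2

Condition on a first stage for which Lemma 5.4 holds. Under every tuning, $\hat u$ is now fixed, $\bar v\le H\hat u$ and $\mathbf w^\circ\in\mathcal C$.

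For $G=G(z,\theta,u)$, let $N_n(G)$ count the transitions in (2) that start in $G$. Put
$$S_n(G,f)=\sum_t\mathbf 1_G(x_t,a_t)\big(f(x_t')-Pf(x_t,a_t)\big).$$

For all $n,h,z,\theta\le u$ and $w\in\mathcal W$, with $e=V[w]-V_{h+1}^\star$, we have

$$|S_n(G,V_{h+1}^\star)|\le\frac{\theta N_n(G)}{16}+\frac{16Hu\iota|z|}\theta,\tag{10}$$
$$S_n(G,e)\le\frac{\theta N_n(G)}{16}+\frac{8\|e\|_\infty^2\iota(|z|+|w|)}\theta,\tag{11}$$
$$D_n(G)\le2N_n(G)+2\iota|z|.\tag{12}$$

These follow from (F1) with $\lambda=\theta/(16Hu)$, from (F2) with $\lambda=\theta/(8\|e\|_\infty^2)$, and from (F3), respectively.

Rounding $\mathbf w^\star$ changes each summand of (2) by at most $1/(16N)\le\theta/16$. So (10) shows that **$\mathbf w^\circ$ always passes**.

Fix $n,h,\theta,u$ and write $z^0=z_{n,h}$. If $z^0=0$, take $G_{n,h}=\emptyset$. Otherwise, draw a coordinate $i$ with probability $|z_i^0|/\|z^0\|_1$, and form the vector whose only nonzero entry is $\|z^0\|_1\operatorname{sign}(z_i^0)$ in position $i$. Let $Y$ be the average of $k=\lceil128\iota\|z^0\|_1^2/\theta^2\rceil$ independent copies.

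Call $(x,a)$ *exceptional* if $|\phi(x,a)^\top(Y-z^0)|>\theta/8$. By Hoeffding's inequality, each pair is exceptional with probability at most $2e^{-\iota}$. Hence

$$\mathbb E\big[\#\{\text{exceptional past pairs}\}+N\rho_{n,h}(\text{exceptional pairs})\big]\le4NHe^{-\iota}<1.$$

Some realization therefore has no exceptional past pair, and has exceptional $\rho_{n,h}$-mass below $1/N$. Round it toward zero to obtain $z\in\mathcal Z$. Then $|z|\le\min\{k,\ell_n\}$, and $|\phi^\top(z-z^0)|\le\theta/4$ at every nonexceptional pair.

Let $G_{n,h}=G=G(z,\theta,u)$. Every nonexceptional pair of $E_{n,h}$ lies in $G$, which proves the first claim.

Every past pair in $G$ has $\phi^\top z^0\ge\theta/2$. Since $\mathbf w^n$ passes (2),

$$\frac{3\theta}8N_n(G)\le\frac{16Hu\iota|z|}\theta+S_n(G,V_{h+1}^\star)+S_n(G,e_{n,h}).$$

By (10) and (11),
$$N_n(G)\le C\iota\theta^{-2}\big(Hu|z|+\ell_n\|e_{n,h}\|_\infty^2\big).$$
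Inequality (12) and $\theta^2\le Hu$ finish the proof. ∎

### B.5 Proof of Lemma 5.1

The first $m$ episodes cost at most $Hm$. By Azuma's inequality, averaging the remaining regrets over $x_1\sim P_0$ costs at most $CH\sqrt{N\iota}$.

By Hoeffding's inequality, for all $n$ and $w\in\mathcal W$, the empirical average of $V[w]$ in Algorithm 1 is within $H\sqrt{\iota|w|/n}$ of $P_0V[w]$. Since $\lambda_j$ is nondecreasing, $\lambda_jj\ge\lambda_s(j-s)$ for every $j$. Comparing $\mathbf w^n$ with the passing candidate $\mathbf w^\circ$ therefore gives

$$P_0V_1^\star-P_0V_1^{\mathbf w^n}\le\lambda_s(3s-\ell_n)+2H\sqrt{\iota\ell_n/n}+1/N.$$

By Cauchy–Schwarz, $\sum_n\sqrt{\ell_n/n}\le\sqrt{L(1+\log N)}$.

Since $\pi_n$ is greedy, telescoping gives

$$P_0V_1^{\mathbf w^n}-P_0V_1^{\pi_n}=\sum_h\mathbb E^{\pi_n}\big[(Q[w_h^n]-r-PV_{h+1}^{\mathbf w^n})(x_h,a_h)\big].$$

Because $r+PV_{h+1}^{\mathbf w^n}\ge0$, each integrand is at most

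$$\min\{H,(\phi^\top z_{n,h})_+\}\le\frac1N+\sum_{\theta\in\Theta}\theta\,\mathbf 1\{\phi^\top z_{n,h}\ge\theta\}.$$

Split each indicator by variance level. Terms with $\theta>u$ vanish: under T1 and T2 we have $\phi^\top z_{n,h}\le3B\le1$, and under T3 we have $\hat u\equiv H$. Summing over $n$ proves the lemma. ∎

### B.6 Proof of Theorem 5.5

**A bound common to all tunings.** Fix $\theta\le u$. Take $\nu$ from Lemma A.2 and put $\nu_u=\nu(\hat u=u)\le2sA$. We claim that

$$A+H\nu_u\lesssim sAH\min\{u,\hat U_s\}/u.\tag{13}$$

This is immediate under T3 or when $u<56$. Otherwise, Lemma 5.4(iv) gives $\bar v\ge Hu/16$ on $\{\hat u=u\}$. Lemmas A.2 and 5.4(i) then give $u\nu_u\lesssim sA/\hat\sigma_s$, which proves (13).

Applying (F3) over episodes gives
$$M(\theta,u)\le2\sum_{n,h}\rho_{n,h}(E_{n,h})+2H\iota.$$

Replace $E_{n,h}$ by $G_{n,h}$ using Theorem 5.2, and apply Lemma A.3 twice. For $h=1$, the dominating measure is $P_0$ times counting measure, which has mass $A$. For $h\ge2$, restrict $\rho_{n,h}$ and $\nu$ to $\{\hat u=u\}$. With (13), we obtain

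$$M(\theta,u)\lesssim sAH+\Big(\frac{sAH\min\{u,\hat U_s\}}u\sum_{n>m}\max_hD_n(G_{n,h})\Big)^{1/2}.\tag{14}$$

There are at most $\iota^2$ pairs $(\theta,u)$.

**Tunings T2 and T3.** Whenever $M(\theta,u)>0$, we have $\|e_{n,h}\|_\infty^2\le Hu$ and $\theta\le\hat U_s$. Under T2 this follows from Lemma 5.4(iii). Under T3 it follows from $u=\hat U_s=H$.

Theorem 5.2 then gives $D_n(G_{n,h})\lesssim Hu\ell_n/\theta^2$. By (14) and Lemma 5.1,

$$R\le Hm+3s\lambda_sN-\lambda_sL+C\iota^C\Big(H\sqrt N+sAH\hat U_s+H\sqrt{sA\hat U_sL}\Big).$$

Maximize over $L\ge0$ and substitute $\lambda_s=H\sqrt{A\hat U_s/N}$. This gives

$$R\lesssim sH\sqrt{A\hat U_sN}+sAH\hat U_s.$$

If $A\hat U_s\le N$, the first term dominates. Otherwise, the first term already exceeds the trivial bound $HN$. Finally, $\hat U_s\le4U$ under T2 and $\hat U_s=H$ under T3.

**Tuning T1.** Here $\ell_n\le2s$. By Lemma A.1, the first three terms in Lemma 5.1 are $\lesssim H\Phi$. It remains to show $\theta M(\theta,u)\lesssim H\Phi$.

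By Lemma 5.4(iii), we may assume $\theta\le3B$. Put

$$k=\min\{s,9B^2/\theta^2\}\in[1,s],\qquad\bar u=\min\{u,U\}\in[1,U].$$

Lemma 5.4(i) and $m\ge\Phi$ give $N^2B^2\lesssim\beta/\Phi$.

*Case 1: $\beta\le\Phi^3\bar u^2k$.* By Lemmas 5.3 and 5.4(iv), every policy has $\mathbb E\sum_h\hat u(x_h,a_h)\lesssim H$. Hence $M(\theta,u)\lesssim NH/u$. Since $\theta\le3B/\sqrt k$,

$$\theta M(\theta,u)\lesssim\frac{HNB}{\bar u\sqrt k}\lesssim H\sqrt{\frac\beta{\Phi\bar u^2k}}\le H\Phi.$$

*Case 2: $\beta>\Phi^3\bar u^2k$.* Lemma A.1 forces $\alpha\bar uk\le\Phi^2$. Theorem 5.2 and Lemma 5.4(iii) give
$$D_n(G_{n,h})\lesssim\theta^{-2}(Huk+sH^2B^2).$$
By (14) and $\theta\le1$,

$$\theta M(\theta,u)\lesssim H\Big(sA+\sqrt{\alpha\bar uk}+\sqrt{\alpha sHB^2}\Big).$$

The second term in the parentheses is at most $\Phi$. The first satisfies $sA=\alpha/N\le\Phi^2/N\le\Phi$. If $\alpha s\le\Phi^2$, the third is also at most $\Phi$, because $HB^2\le1$.

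Suppose instead that $\alpha s>\Phi^2$. Then $\Phi_4>\Phi$ and $\Phi_3^7=\alpha s\Phi_2^5>\Phi^7$. The case assumption gives $\Phi_1>\Phi$. Hence $\Phi=\Phi_2$, that is, $\alpha\beta=\Phi^5$. Using $\Phi/N\le(sH)^{-2/3}$,

$$\alpha sHB^2\lesssim\frac{sH\alpha\beta}{N^2\Phi}=sH\Big(\frac\Phi N\Big)^2\Phi^2\le\Phi^2.$$

Thus $\theta M(\theta,u)\lesssim H\Phi$ in all cases, which completes the proof. ∎
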